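\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\ph}{\varphi}
\newcommand{\Ls}{L^{\star}}
\newcommand{\Cs}{C_{\star}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\textbf{A mixed formulation with unbounded weights for null controls
of the heat equation: continuous and discrete inf-sup conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mixed formulation of M\"unch and Souza for the null control of minimal weighted $L^2$-norm of the linear heat equation. It involves a weight $\rho_0$ for the control and a weight $\rho$ for the state. Its well-posedness was proved for bounded $\rho$ and left open otherwise. We prove, in any dimension, that both weights may blow up at the final time $T$, provided they are suitably separated by a log-convex function of time. This covers the pair $\rho=e^{K/(T-t)}$, $\rho_0=(T-t)^{3/2}\rho$ used in computations, for which the exponent $3/2$ is optimal. In contrast, the inf-sup condition fails for the space-dependent Carleman weights of Fursikov and Imanuvilov with large parameters. For the first pair, in one space dimension and on fine uniform meshes with $\Delta x\le C\Delta t$, we also prove a uniform discrete inf-sup condition for Bogner--Fox--Schmit elements vanishing at $t=T$ and bilinear multipliers. Strong convergence of the discrete controls and states follows.
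\end{abstract}

\noindent\textbf{Mathematics Subject Classification.} 35K20, 65M12, 65M60, 93B05, 93B40

\tableofcontents

\section{Introduction. The null controllability problem}

Fix $T>0$, a bounded domain $\Om\subset\mathbb{R}^N$ of class $C^2$ and a nonempty open set $\om\subset\Om$. We write $Q_\tau=\Om\times(0,\tau)$, $q_T=\om\times(0,T)$, $\Sigma_T=\partial\Om\times(0,T)$ and, throughout,
\[ s:=T-t. \]
The controlled system is
\begin{equation}\label{heat}
Ly:=y_t+Ay+d\,y=v\,1_\om\ \text{ in }Q_T,\qquad y=0\ \text{ on }\Sigma_T,\qquad y(\cdot,0)=y_0\ \text{ in }\Om .
\end{equation}
Here $A=-\nabla\cdot(c(x)\nabla)$, the matrix $c$ is symmetric, uniformly elliptic and of class $C^1(\overline\Om)$, $d\in L^\infty(Q_T)$, $y_0\in L^2(\Om)$ and $v\in L^2(q_T)$. We set $\Ls\ph=-\ph_t+A\ph+d\ph$, and we denote by $\mathcal{C}(y_0,T)$ the set of pairs $(y,v)$ satisfying \eqref{heat} and $y(\cdot,T)=0$.

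This set is never empty \cite{FI,LR}. We shall use the following quantitative form of that result, a consequence of the global Carleman estimate (see \cite{FI,FZ}, and \cite{GT} for variable coefficients):
\begin{itemize}
\item[(NC)] There is $C_0=C_0(\Om,\om,c,\|d\|_\infty,T)$ such that, on any subinterval of $[0,T]$ of length $\tau$, any $z\in L^2(\Om)$ can be driven to zero by a control of $L^2$-norm at most $e^{C_0/\tau}\|z\|_{L^2(\Om)}$.
\end{itemize}
Let $\mathcal{R}$ be the class of continuous functions on $Q_T$ that have a positive lower bound and are bounded on $Q_\tau$ for each $\tau<T$. Given $\rho_0\in\mathcal{R}$, the problem of interest is
\begin{equation}\label{P}
\text{minimize }\ \frac12\iint_{q_T}\rho_0^2|v|^2\,dx\,dt\quad\text{over }(y,v)\in\mathcal{C}(y_0,T).
\end{equation}

The dual of \eqref{P} is severely ill-conditioned. A classical remedy is to penalize the final state \cite{CGL,Bo}; discrete Carleman estimates then give controls with a small final error (see \cite{LW} for a recent result). Fern\'andez-Cara and M\"unch \cite{FM} obtained strongly convergent space-time approximations for a different cost, which also contains a weighted norm of the state. For that cost, Lagrangian methods with a truncated state weight are studied in \cite{FMS}.

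M\"unch and Souza \cite{MS} treat \eqref{P} itself. They choose a second weight $\rho\in\mathcal{R}$ and impose the adjoint equation $\rho^{-1}\Ls\ph=0$ through a multiplier in $L^2(Q_T)$. Their Theorem 2.3 states that the resulting mixed formulation is well-posed if $\rho$ is \emph{bounded} and both weights are dominated by Carleman weights. Their computations, however, use
\begin{equation}\label{num}
\rho=e^{K/s},\qquad \rho_0=s^{3/2}e^{K/s},\qquad K>0,
\end{equation}
and they report that replacing this $\rho$ by $1$ ruins the conditioning on fine meshes. They leave two questions open. The first is the inf-sup condition for unbounded $\rho$, in particular for the Carleman weights (\cite[Remark 1]{MS}, raised again in \cite[Remark 1]{MS2}). The second is a discrete inf-sup condition, uniform in the mesh size, and with it the convergence of their scheme \cite[Section 4]{MS}. We know of no later answer to either question. We prove the following.
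\begin{itemize}
\item The formulation is well-posed if $e^{\Theta}\le\rho_0$ and $\rho\le C(s^{-2}+\Theta'')^{1/2}e^{\Theta}$ for some convex $C^2$ function $\Theta(t)$ (Theorem \ref{main}). This contains \cite[Theorem 2.3]{MS}, removes the comparison with Carleman weights, and covers \eqref{num}.
\item The exponent $3/2$ in \eqref{num} cannot be increased, and the inf-sup condition is false for the Carleman weights with large parameters (Theorem \ref{nec} and Corollary \ref{carl}).
\item For $N=1$, the weights \eqref{num} and fine uniform meshes with $\Delta x\le C\Delta t$, the finite element pair of \cite{MS} is uniformly stable and strongly convergent (Theorem \ref{disc}). The normalized adjoint variable is required to vanish at $t=T$, as conformity demands.
\end{itemize}

Section \ref{s2} deals with the continuous problem. It reduces the inf-sup condition to a weighted estimate for controlled trajectories. The sufficient condition then comes from the convexity argument used for backward uniqueness by Lions and Malgrange \cite{LM} and Agmon and Nirenberg \cite{AN}. The local necessary condition comes from H\"ormander's scaling argument \cite[Chapter VIII]{Ho}. Section \ref{s3} deals with the discretization, and Section \ref{s4} lists some remaining questions. The Appendix proves the scalar stability estimate on which Section \ref{s3} rests.

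\section{Control of minimal weighted $L^2$-norm: unbounded weights}\label{s2}

\subsection{Mixed formulation and inf-sup constant}

We write $\|\cdot\|$ and $\|\cdot\|_{q_T}$ for the norms of $L^2(Q_T)$ and $L^2(q_T)$. Let $\rho_0,\rho\in\mathcal{R}$ and $\eta>0$. As in \cite{MS}, $\Phi$ is the completion of $\Phi^0=\{\ph\in C^2(\overline{Q_T}):\ph=0\text{ on }\Sigma_T\}$ for the norm
\[ \|\ph\|_\Phi^2=\|\rho_0^{-1}\ph\|_{q_T}^2+\eta\|\rho^{-1}\Ls\ph\|^2 . \]
One looks for $(\ph,\lambda)\in\Phi\times L^2(Q_T)$ such that
\begin{equation}\label{mf}
\left\{\begin{array}{rcll}
a(\ph,\overline\ph)+b(\overline\ph,\lambda)&=&l(\overline\ph),&\forall\,\overline\ph\in\Phi,\\
b(\ph,\overline\lambda)&=&0,&\forall\,\overline\lambda\in L^2(Q_T),
\end{array}\right.
\end{equation}
where
\[
a(\ph,\overline\ph)=\iint_{q_T}\rho_0^{-2}\ph\,\overline\ph,\qquad
b(\ph,\lambda)=-\iint_{Q_T}\rho^{-1}\Ls\ph\,\lambda,\qquad
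l(\ph)=-\int_\Om y_0\,\ph(\cdot,0).
\]
The forms $a$ and $b$ are continuous, and $a(\ph,\ph)=\|\ph\|_\Phi^2$ on $W=\{\ph\in\Phi:\rho^{-1}\Ls\ph=0\}$. We call \eqref{mf} \emph{well-posed} if its left-hand side is an isomorphism from $\Phi\times L^2(Q_T)$ onto the dual space. By Brezzi's theorem \cite[Chapter II]{BF}, this holds if and only if
\[
\delta:=\inf_{\lambda\in L^2(Q_T)}\ \sup_{\ph\in\Phi}\frac{b(\ph,\lambda)}{\|\ph\|_\Phi\|\lambda\|}>0 .
\]

A pair $(y,v)\in L^2(Q_T)\times L^2(q_T)$ belongs to $\mathcal{C}(y_0,T)$ if and only if
\begin{equation}\label{transp}
\iint_{Q_T}y\,\Ls\ph=\iint_{q_T}v\,\ph+\int_\Om y_0\,\ph(\cdot,0),\qquad\forall\,\ph\in\Phi^0 .
\end{equation}
Necessity is an integration by parts. Conversely, \eqref{transp} extends by density to
\[ Z=H^1(0,T;L^2(\Om))\cap L^2(0,T;H^2\cap H^1_0(\Om)). \]
Since $\Ls$ maps $\{\ph\in Z:\ph(\cdot,T)=0\}$ onto $L^2(Q_T)$, $y$ is the solution of \eqref{heat}. The other test functions then give $y(\cdot,T)=0$.

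By (NC), $\mathcal{C}(y_0,T)$ contains a pair that vanishes for $t>T/2$. Inserting it in \eqref{transp} shows that $l$ is continuous on $\Phi$ for \emph{all} $\rho_0,\rho\in\mathcal{R}$.

Let $\Cs\in(0,\infty]$ be the best constant in the inequality
\begin{equation}\label{Cstar}
\|\rho y\|\le \Cs\|\rho_0v\|_{q_T},
\end{equation}
taken over the pairs $(y,v)\in\mathcal{C}(0,T)$ for which both norms are finite.

\begin{proposition}\label{dual}
For all $\rho_0,\rho\in\mathcal{R}$, one has $\delta=(\eta+\Cs^2)^{-1/2}$.
\end{proposition}

\begin{proof}
Take such a pair with $y\ne0$, and put $\lambda=\rho y$ and $m=\|\rho y\|/\|\rho_0v\|_{q_T}$. By definition, $|b(\ph,\lambda)|\le\|\lambda\|\,\|\rho^{-1}\Ls\ph\|$. By \eqref{transp}, $m|b(\ph,\lambda)|\le\|\lambda\|\,\|\rho_0^{-1}\ph\|_{q_T}$. Hence $(\eta+m^2)\,b(\ph,\lambda)^2\le\|\lambda\|^2\|\ph\|_\Phi^2$, and $\delta\le(\eta+\Cs^2)^{-1/2}$.

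Now assume $\Cs<\infty$ and let $\lambda\in L^2(Q_T)$. Let $p\in\Phi$ be the Riesz representative of $-b(\cdot,\lambda)$. Then $y=\rho^{-1}(\lambda-\eta\rho^{-1}\Ls p)$ and $v=\rho_0^{-2}p|_{q_T}$ satisfy \eqref{transp} with $y_0=0$. Therefore
\[
\|\lambda\|\le \Cs\|\rho_0^{-1}p\|_{q_T}+\eta\|\rho^{-1}\Ls p\|\le(\Cs^2+\eta)^{1/2}\|p\|_\Phi .
\]
Since $\|p\|_\Phi=\sup_\ph b(\ph,\lambda)/\|\ph\|_\Phi$, this is the reverse inequality.
\end{proof}

\subsection{Well-posedness for weights that blow up}

\begin{theorem}\label{main}
Let $\rho_0,\rho\in\mathcal{R}$. Assume that there are a convex function $\Theta\in C^2([0,T))$ and a constant $\Lambda>0$ such that
\begin{equation}\label{hyp}
e^{\Theta}\le\rho_0\ \text{ in }q_T,\qquad
\rho\le\Lambda\,\big(s^{-2}+\Theta''\big)^{1/2}e^{\Theta}\ \text{ in }Q_T .
\end{equation}
\begin{enumerate}
\item The formulation \eqref{mf} is well-posed, and $\delta\ge\big(\eta+8\Lambda^2e^{2T^2\|d\|_\infty^2}\big)^{-1/2}$.
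\item Its solution $(\ph,\lambda)$ is the only saddle-point of $\frac12a(\ph,\ph)+b(\ph,\lambda)-l(\ph)$, and $\ph$ minimizes $\frac12a(\ph,\ph)-l(\ph)$ over $W$.
\item The solution of \eqref{P} is $y=\rho^{-1}\lambda$, $v=\rho_0^{-2}\ph|_{q_T}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(y,v)\in\mathcal{C}(0,T)$ with $\rho_0v\in L^2(q_T)$. By maximal regularity, $y\in Z$. Fix $\tau<T$. Let $\Theta_\tau$ equal $\Theta$ on $[0,\tau]$ and equal the tangent line of $\Theta$ at $\tau$ on $[\tau,T]$. Then $\Theta_\tau\in W^{2,\infty}(0,T)$ is convex and $\Theta_\tau\le\Theta$.

Put $\theta=\Theta_\tau+\|d\|_\infty^2t^2$ and $u=e^{\theta}y$. The function $u$ belongs to $Z$, vanishes at $t=0$ and $t=T$, and solves
\[ u_t+(A-\theta')u=e^\theta v1_\om-du . \]
As $A$ is self-adjoint, $2\iint_{Q_T}u_t\,(A-\theta')u=\iint_{Q_T}\theta''u^2$. Squaring the equation thus gives
\[
\|u_t\|^2+\iint_{Q_T}\big(\Theta_\tau''+2\|d\|_\infty^2\big)u^2\le2\|e^\theta v\|_{q_T}^2+2\|d\|_\infty^2\|u\|^2 .
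\]
We cancel the last term and use Hardy's inequality $\|u/s\|\le2\|u_t\|$. This yields
\[
\iint_{Q_\tau}(s^{-2}+\Theta'')e^{2\Theta}y^2\le8e^{2T^2\|d\|_\infty^2}\|e^\Theta v\|^2_{q_T}.
\]
Letting $\tau\to T$, we obtain
\begin{equation}\label{decay}
\rho y\in L^2(Q_T)\quad\text{and}\quad\|\rho y\|^2\le8\Lambda^2e^{2T^2\|d\|_\infty^2}\|\rho_0v\|_{q_T}^2 .
\end{equation}
Point 1 now follows from Proposition \ref{dual}. Point 2 holds because $a$ is symmetric and nonnegative.

Define $(y,v)$ as in point 3. The first equation of \eqref{mf} is \eqref{transp}, so $(y,v)\in\mathcal{C}(y_0,T)$. Let $(y+y_1,v+v_1)$ be any element of $\mathcal{C}(y_0,T)$ with finite cost. By \eqref{decay}, $\rho y_1\in L^2(Q_T)$, so the identity \eqref{transp} for $(y_1,v_1)\in\mathcal{C}(0,T)$ extends to test functions in $\Phi$. Testing with $\ph\in W$ gives $\iint_{q_T}\rho_0^2\,v\,v_1=0$. Hence $v$ is the unique minimizer.
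\end{proof}

\begin{remark}\label{ex}
A constant $\Theta$ allows any $\rho_0\in\mathcal{R}$ and any $\rho\le C/s$, in particular any bounded $\rho$. Condition \eqref{hyp} also holds for
\[ \rho_0=s^\alpha e^{K/s^m},\qquad\rho\le Cs^{-1-m/2}\rho_0\qquad(K,m>0,\ \alpha\in\mathbb{R}). \]
Indeed, $(\log\rho_0)''\ge\frac12Km(m+1)s^{-m-2}-2C'$ for some $C'\ge0$, and one takes $\Theta=\log\rho_0+C'(t^2-T^2)$. The weights \eqref{num} correspond to $m=1$, $\alpha=3/2$.
\end{remark}

\begin{remark}
The route suggested in \cite[Remark 1]{MS} is to prove $\|\rho_0^{-1}\ph\|_{q_T}\le C\|\rho^{-1}\Ls\ph\|$ when $\ph(\cdot,T)=0$. This stronger inequality is false for \eqref{num}. Take $\ph=\chi(s/\eps)\ph_1$, where $\ph_1\in Z$ is a nonzero solution of $\Ls\ph_1=0$ and the smooth function $\chi$ equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. As $\eps\to0$, the right-hand side tends to zero and the left-hand side does not.
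\end{remark}

\subsection{Necessary conditions. The Carleman weights}

Given a positive function $\beta\in C^2(\overline\Om)$, we set $X=c\nabla\beta$, $G=\beta+X\cdot\nabla\beta$ and, for $\zeta\in\mathbb{R}^N$,
\[
\cP(x,\zeta)=4G+4X\cdot\nabla_x(G-c\zeta\cdot\zeta)+8\,c\zeta\cdot\nabla_x(X\cdot\zeta).
\]

\begin{theorem}\label{nec}
Let $\rho_0=s^\alpha e^{\beta(x)/s}$ and $\rho=g(t)\rho_0$, where $\alpha\in\mathbb{R}$ and $g$ is positive, continuous and nondecreasing on $[0,T)$. Assume that $\delta>0$. Then:
\begin{enumerate}
\item $g=O(s^{-3/2})$.
\item If $g=s^{-3/2}$, then $\cP(x,\zeta)\ge \Cs^{-2}>0$ whenever $x\in\om$ and $c(x)\zeta\cdot\zeta=G(x)$.
\item $(\max_{\overline\Om}\beta)^{1/2}\le(\max_{\overline\om}\beta)^{1/2}+(3C_0)^{1/2}$, with $C_0$ as in {\rm(NC)}.
\end{enumerate}
\end{theorem}

In view of Remark \ref{ex}, for constant $\beta$ and such $g$, \emph{the formulation \eqref{mf} is well-posed if and only if $g=O(s^{-3/2})$}.

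\begin{proof}
By Proposition \ref{dual}, $\Cs<\infty$. If $u$ is smooth and compactly supported in $q_T$, then $y=\rho_0^{-1}u$ and $v=Ly$ form a pair in $\mathcal{C}(0,T)$. Thus, for complex-valued $u$ as well,
\begin{equation}\label{loc}
\|gu\|\le \Cs\|Pu\|,\qquad P:=\rho_0L\rho_0^{-1}=\partial_t+A+\frac2sX\cdot\nabla-\frac{G}{s^2}+O(s^{-1}),
\end{equation}
where the last term is a multiplication operator.

Fix $x_0\in\om$ and $\zeta$ with $c(x_0)\zeta\cdot\zeta=G(x_0)$; note that $\zeta\ne0$. Put $\sigma=-2X(x_0)\cdot\zeta$. The $C^1$ function
\[ p(x,r)=i\sigma+c(x)\zeta\cdot\zeta+2ir^{-1}X(x)\cdot\zeta-r^{-2}G(x) \]
vanishes at $(x_0,1)$. For $w\in C_c^\infty(\mathbb{R}^{N+1})$ and small $\eps$, we take
\[
u_\eps=e^{iS}w(z,\tau),\quad S=\frac{\zeta\cdot x}{\eps}+\frac{\sigma t}{\eps^2},\quad x=x_0+\eps^{1/2}z,\quad t=T-\eps+\eps^{3/2}\tau .
\]
Then $s=\eps(1-\eps^{1/2}\tau)$ and, uniformly in $(z,\tau)$,
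\[
\eps^{3/2}e^{-iS}Pu_\eps=\eps^{-1/2}p(x,s/\eps)\,w+\mathcal{Z}w+O(\eps^{1/2})\longrightarrow P_0w:=(\mathcal{Z}+\ell)w .
\]
Here $\mathcal{Z}=\partial_\tau+2(X-ic\zeta)\cdot\nabla_z$ and $\ell=\nabla_xp\cdot z-\tau\,\partial_rp$, with coefficients evaluated at $(x_0,1)$. On the support of $u_\eps$ we have $g\ge g(T-2\eps)$. So \eqref{loc} shows that $\eps^{3/2}g(T-2\eps)$ stays bounded, which is point 1.

If $g=s^{-3/2}$, the limit of \eqref{loc} is $\|w\|_{L^2}\le\Cs\|P_0w\|_{L^2}$. By density this holds for all Schwartz functions. The real and imaginary parts of $\mathcal{Z}$ are linearly independent, so there are real-linear coordinates $(\xi,z')\in\mathbb{C}\times\mathbb{R}^{N-1}$ in which $\mathcal{Z}=2\partial_{\bar\xi}$. Write $\ell=\ell_1\xi+\ell_2\bar\xi+\ell_3(z')$. Then
\[
2\operatorname{Re}\ell_1=\operatorname{Re}(\overline{\mathcal{Z}}\ell)=-2G+2X\cdot\nabla(c\zeta\cdot\zeta-G)-4c\zeta\cdot\nabla(X\cdot\zeta)=-\cP/2 .
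\]
For $\kappa>0$, choose
\[
w=\exp\Big(-i\operatorname{Im}\big(\tfrac12\ell_1|\xi|^2+\tfrac12\ell_2\bar\xi^{\,2}+\ell_3\bar\xi\big)-\tfrac\kappa2|\xi|^2-|z'|^2\Big).
\]
We find $P_0w=-(\kappa+\cP/4)\,\xi w$ and $\|\xi w\|_{L^2}^2=\kappa^{-1}\|w\|_{L^2}^2$. Point 2 follows, since
\[ 0<\Cs^{-2}\le\inf_{\kappa>0}\kappa^{-1}(\kappa+\cP/4)^2=\max(\cP,0). \]

For point 3, let $y^1$ be the uncontrolled solution whose initial datum is the positive first eigenfunction $e$ of $A$. By comparison, $y^1\ge C^{-1}e$ in $Q_T$. Fix $\vartheta\in(0,1/3)$ and put $t_j=T-\eps+j\vartheta\eps$ for $0\le j\le3$. We build $(y,v)\in\mathcal{C}(0,T)$, equal to zero outside $[t_0,t_3]$, as follows. On $[t_0,t_1]$, $y$ is $y^1$ minus the trajectory of (NC) issued from $y^1(t_0)$. On $[t_1,t_2]$, $y=y^1$. On $[t_2,t_3]$, $y$ is the trajectory of (NC) issued from $y^1(t_2)$. Then
\[
\liminf_{\eps\to0}\eps\log\|\rho y\|\ge\max_{\overline\Om}\beta,\qquad
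\limsup_{\eps\to0}\eps\log\|\rho_0v\|_{q_T}\le\frac{C_0}{\vartheta}+\frac{\max_{\overline\om}\beta}{1-3\vartheta}.
\]
We compare the two bounds by \eqref{Cstar} and minimize over $\vartheta$.
\end{proof}

Call $\beta_0\in C^2(\overline\Om)$ \emph{admissible} if $\beta_0>0$ in $\Om$, $\beta_0=0$ on $\partial\Om$ and $\nabla\beta_0\ne0$ on $\overline\Om\setminus\om$. The Carleman weights of \cite{FI,FM,MS} are
\begin{equation}\label{cw}
\rho=e^{\beta/s},\quad\rho_0=s^{3/2}\rho,\quad\beta=K_1\big(e^{K_2}-e^{\beta_0}\big),\qquad K_1>0,\quad K_2>\max\beta_0 .
\end{equation}

\begin{corollary}\label{carl}
For the weights \eqref{cw}, $\delta=0$ in each of the following cases.
\begin{enumerate}
\item $\overline\om\subset\Om$, an admissible $\beta_0$ and $K_2$ are fixed, and $K_1$ is large enough.
\item $\beta_0=\sigma\beta_1$ with $\beta_1$ admissible and $\sigma\ge\sigma_0(\beta_1,c,\om)$, while $K_1\ge1$ and $K_2>\max\beta_0$ are arbitrary.
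\end{enumerate}
\end{corollary}

The second case is the form in which these weights enter the Carleman estimate.

\begin{proof}
In case 1, $(\max_{\overline\Om}\beta)^{1/2}-(\max_{\overline\om}\beta)^{1/2}$ is a positive multiple of $K_1^{1/2}$. So point 3 of Theorem \ref{nec} fails for large $K_1$.

In case 2, pick $x_0\in\om$, close to $\partial\om$, at which $n_1:=c\nabla\beta_1\cdot\nabla\beta_1>0$. Put $n=X\cdot\nabla\beta$ and $\zeta=\vartheta\nabla\beta(x_0)$, where $\vartheta^2=G(x_0)/n(x_0)$. The function
\[ c(\zeta-\vartheta\nabla\beta)\cdot(\zeta-\vartheta\nabla\beta)=c\zeta\cdot\zeta-2\vartheta X\cdot\zeta+\vartheta^2n \]
has zero gradient at $x_0$, and $c\zeta=\vartheta X$ there. Hence $\cP(x_0,\zeta)=4(1+\vartheta^2)(n+X\cdot\nabla n)$. With $\Gamma=K_1\sigma e^{\sigma\beta_1(x_0)}\ge\sigma$, we have at $x_0$
\[ n+X\cdot\nabla n=\Gamma^2\big[n_1-\Gamma\,(2\sigma n_1^2+c\nabla\beta_1\cdot\nabla n_1)\big]. \]
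This is negative for large $\sigma$, so point 2 of Theorem \ref{nec} fails.
\end{proof}

For the weights \eqref{num}, the bound of Theorem \ref{nec} is almost attained.

\begin{proposition}\label{const}
For the weights \eqref{num}, with $d=0$ and $4K>3T$,
\[ \Big(\eta+\frac1{4K-3T}\Big)^{-1/2}\le\delta\le\Big(\eta+\frac1{4K}\Big)^{-1/2}. \]
\end{proposition}

\begin{proof}
Here $\cP=4K$, which gives the upper bound. For a pair as in \eqref{Cstar}, put $\lambda=\rho y$ and $V=A-K/s^2$, so that $s^{3/2}(V\lambda-\lambda_s)=\rho_0v1_\om$. Any $\lambda\in Z$ that vanishes at $s=T$ and near $s=0$ satisfies, with $u=s^{3/2}\lambda$,
\begin{align*}
\iint_{Q_T}s^3\Big(|V\lambda-\lambda_s|^2-\Big|V\lambda+\lambda_s+\frac{3\lambda}s\Big|^2\Big)
&=-2\iint_{Q_T}u_s\Big(2V+\frac3s\Big)u\\
&=\iint_{Q_T}(4K-3s)\lambda^2 .
\end{align*}
We apply this to $\chi(s/\eps)\lambda$, with the cut-off $\chi$ used above. The cut-off adds to the equation a term of norm $O(\eps^{1/2})\|\lambda\|$. In the limit, $\Cs^{-2}\ge4K-3T$.
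\end{proof}

For $K=3/4$ and $\eta=10^2,\,1,\,10^{-2}$, the upper bound equals $0.0998$, $0.866$ and $1.707$. The discrete constants computed on the finest mesh of \cite[Table 4]{MS} are $0.0952$, $0.866$ and $1.731$.

\section{Numerical approximation}\label{s3}

\subsection{Normalization and discretization}

In this section $\Om=(0,1)$ and the weights are \eqref{num}. The data $c$, $d$, $\om$, $K$ and $T$ remain arbitrary. We use $s$ as time variable and, following \cite{MS}, the unknown $\psi=\rho_0^{-1}\ph\in\Psi:=\rho_0^{-1}\Phi$. Then
\[
B\psi:=\rho^{-1}\Ls(\rho_0\psi)=\big(\partial_s+A+d-Ks^{-2}\big)(s^{3/2}\psi),\qquad
\|\psi\|_\Psi^2=\|\psi\|_{q_T}^2+\eta\|B\psi\|^2 .
\]

Consider uniform meshes with steps $h=\Delta x$ and $k=\Delta t$. Let $S_x$ be the space of $C^1$ piecewise cubics in $x$ that vanish at $x=0$ and $x=1$. Let $S_t$ be the space of $C^1$ piecewise cubics in $s$ that vanish at $s=0$. Let $Y_x$ and $Y_t$ be the spaces of continuous piecewise affine functions, without boundary conditions. The Bogner--Fox--Schmit and bilinear spaces are
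\[ \Psi_h=S_x\otimes S_t,\qquad M_h=Y_x\otimes Y_t . \]
These are the spaces of \cite{MS}, with the added condition $\psi_h=0$ at $s=0$. Without it, the term $Ks^{-1/2}\psi_h$ of $B\psi_h$ is not square integrable.

Let $Z_0=\{\psi\in Z:\psi|_{s=0}=0\}$. Hardy's inequality gives $\|\psi\|_\Psi\le C\|\psi\|_Z$ on $Z_0$. Finite sums of smooth products $u(x)f(s)$, with $u(0)=u(1)=0$ and $f=0$ near $s=0$, are dense in $Z_0$, and they belong to $\rho_0^{-1}\Phi^0\subset Z_0$. Hence $\Psi_h\subset Z_0\subset\Psi$ and $Z_0$ is dense in $\Psi$. Interpolating each factor of such products, we get
\begin{equation}\label{dens}
\inf_{\psi_h\in\Psi_h}\|\psi-\psi_h\|_\Psi\to0\quad\text{as }h,k\to0,\qquad\forall\,\psi\in\Psi .
\end{equation}

Given $r>0$, the discrete problem is to find $(\psi_h,\lambda_h)\in\Psi_h\times M_h$ such that, for all $(\overline\psi,\overline\lambda)\in\Psi_h\times M_h$,
\begin{equation}\label{mfh}
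\left\{\begin{aligned}
\iint_{q_T}\psi_h\overline\psi+r(B\psi_h,B\overline\psi)-(B\overline\psi,\lambda_h)&=l(\rho_0\overline\psi),\\
(B\psi_h,\overline\lambda)&=0 .
\end{aligned}\right.
\end{equation}
From now on, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$ over the domain of the functions involved.

\subsection{The discrete inf-sup condition}

When $d=0$, the operator $B$ acts on an eigenmode of $A$ with eigenvalue $\mu$ as
\[ B_\mu f=\big(\partial_s+\mu-Ks^{-2}\big)(s^{3/2}f). \]
The coefficient $\mu-Ks^{-2}$ changes sign at $s=(K/\mu)^{1/2}$. For large $\mu$, the mesh does not resolve the layer around this point. The next lemma, proved in the Appendix, is nevertheless uniform in $\mu$.

\begin{lemma}\label{scalar}
There are $k_0,C>0$, depending only on $K$ and $T$, with the following property. For all $k\le k_0$, $\mu\ge0$ and $\lambda\in Y_t$, there is $f\in S_t$ such that $(B_\mu f,\lambda)=\|\lambda\|^2$ and
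\begin{equation}\label{sc}
\|B_\mu f\|+\|f\|+\|s^{3/2}f'\|+\big(\mu^{3/4}+\min(\mu,k\mu^{3/2})\big)\|s^{3/2}f\|\le C\|\lambda\| .
\end{equation}
\end{lemma}

\begin{theorem}\label{disc}
Let $\Om=(0,1)$, let the weights be \eqref{num}, and let $r,C_1>0$. There are $k_1,\delta_0,C>0$ such that the following holds on every uniform mesh with $k\le k_1$ and $h\le C_1k$.
\begin{enumerate}
\item $\displaystyle\inf_{\lambda_h\in M_h}\sup_{\psi_h\in\Psi_h}\frac{(B\psi_h,\lambda_h)}{\|\psi_h\|_\Psi\|\lambda_h\|}\ge\delta_0$.
\item Problem \eqref{mfh} has a unique solution. Put $v_h=\rho_0^{-1}\psi_h|_{q_T}$ and $y_h=\rho^{-1}\lambda_h$. If $(\rho_0\psi,\lambda)$ solves \eqref{mf} and $(y,v)$ solves \eqref{P}, then
\[
\|\rho_0(v-v_h)\|_{q_T}+\|\rho(y-y_h)\|\le C\Big(\inf_{\overline\psi\in\Psi_h}\|\psi-\overline\psi\|_\Psi+\inf_{\overline\lambda\in M_h}\|\lambda-\overline\lambda\|\Big).
\]
For every $y_0\in L^2(\Om)$, the right-hand side tends to zero as $k\to0$.
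\end{enumerate}
\end{theorem}

\begin{proof}
The form $\iint_{q_T}\psi\overline\psi+r(B\psi,B\overline\psi)$ is coercive on all of $\Psi$, and the exact solution satisfies $B\psi=0$. Point 2 therefore follows from point 1, Theorem \ref{main}, Brezzi's quasi-optimal error estimate \cite[Chapter II]{BF} and \eqref{dens}. We prove point 1. Let $\widetilde B=B-s^{3/2}d$.

\emph{Step 1: spatial modes.} Let $\Pi$ be the $L^2$-projection onto $Y_x$. The operator $\Pi A^{-1}$ is symmetric and positive definite on $Y_x$. Let $(e_j)$ be an orthonormal basis of eigenvectors, with eigenvalues $1/\mu_j$. The inverse inequality $h\|e\|\le C\|e\|_{H^{-1}}$ on $Y_x$ gives $C^{-1}\le\mu_j\le Ch^{-2}$.

Put $u_j=\mu_jA^{-1}e_j$, so that $Au_j=\mu_je_j$ and $\Pi u_j=e_j$. For $u=\sum\xi_ju_j$ we have $\|Au\|^2=\sum\mu_j^2\xi_j^2$ and $(Au,u)=\sum\mu_j\xi_j^2$. Since $\|u-\Pi u\|\le Ch^2\|Au\|$, we also have
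\begin{equation}\label{m1}
\|u-\Pi u\|^2\le Ch^4\sum\mu_j^2\xi_j^2,\qquad\|u\|^2\le C\sum\xi_j^2 .
\end{equation}
Let $\mathcal{I}u\in S_x$ be the Hermite interpolant of $u$. Then $(\mathcal{I}u)''$ is the $L^2$-projection of $u''$ onto discontinuous piecewise affine functions. Now $u''=-Au/c-(c'/c)u'$, and $Au\in Y_x$. Freezing $1/c$, $c'/c$ and $u'$ on each cell, we get
\[ \|(u-\mathcal{I}u)''\|\le Ch\|Au\|+\varpi(h)\|u'\|, \]
where $\varpi$ is the modulus of continuity of $c'/c$. As $h^2\mu_j^2\le Ch\mu_j^{3/2}$ and $\mu_j\le C\mu_j^{3/2}$, there are numbers $\eps_h\to0$ such that
\begin{equation}\label{m2}
\|A(u-\mathcal{I}u)\|^2+h^{-4}\|u-\mathcal{I}u\|^2\le\eps_h\sum\mu_j^{3/2}\xi_j^2 .
\end{equation}

\emph{Step 2: the test function.} Let $\lambda_h=\sum\lambda^j(s)e_j(x)\in M_h$ with $\|\lambda_h\|=1$. Let $f_j$ be given by Lemma \ref{scalar} for $(\mu_j,\lambda^j)$. Set $\widehat\psi_h=\sum f_ju_j$ and $\psi_h=\sum f_j\,\mathcal{I}u_j\in\Psi_h$. For any $u(x)$,
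\begin{equation}\label{prod}
\widetilde B(f_ju)=(B_{\mu_j}f_j)\,u+s^{3/2}f_j\,(A-\mu_j)u .
\end{equation}
The function $(A-\mu_j)u_j=\mu_j(\Pi u_j-u_j)$ is orthogonal to $Y_x$. Hence $(\widetilde B\widehat\psi_h,\lambda_h)=\sum(B_{\mu_j}f_j,\lambda^j)=1$. By \eqref{m1} and \eqref{sc},
\[
\|\widehat\psi_h\|^2+\|\widetilde B\widehat\psi_h\|^2\le C\sum\big(\|f_j\|^2+\|B_{\mu_j}f_j\|^2+h^4\mu_j^4\|s^{3/2}f_j\|^2\big)\le C .
\]
Here we used $h^2\mu_j^2\le C\min(\mu_j,k\mu_j^{3/2})$, which holds because $h\le C_1k$. Likewise, \eqref{m2}, \eqref{prod} and $h^2\mu_j\le C$ give
\[
\|\widehat\psi_h-\psi_h\|^2+\|\widetilde B(\widehat\psi_h-\psi_h)\|^2
\le C\eps_h\sum\big(\|f_j\|^2+\|B_{\mu_j}f_j\|^2+\mu_j^{3/2}\|s^{3/2}f_j\|^2\big)\le C\eps_h .
\]
Consequently,
\begin{equation}\label{almost}
\|\psi_h\|_\Psi\le C,\qquad(B\psi_h,\lambda_h)=1+(d\,s^{3/2}\widehat\psi_h,\lambda_h)+O(\eps_h^{1/2}).
\end{equation}
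Step 1 and \eqref{sc} also show that $s^{3/2}\widehat\psi_h$ is bounded in $H^1(Q_T)$.

\emph{Step 3: the potential.} We use a compactness argument in the spirit of Schatz \cite{Sc}. If point 1 is false, there are meshes with $h\le C_1k\to0$ and unit vectors $\lambda_h\in M_h$ for which the supremum tends to zero. By \eqref{dens}, any weak limit of $\lambda_h$ is orthogonal to $B\Psi$. By Theorem \ref{main}, such a limit is zero. Since $s^{3/2}\widehat\psi_h$ is relatively compact in $L^2(Q_T)$, \eqref{almost} gives $(B\psi_h,\lambda_h)\to1$ with $\|\psi_h\|_\Psi\le C$. This is a contradiction.
\end{proof}

\section{Concluding remarks and Perspectives}\label{s4}

The inf-sup condition for \eqref{mf} expresses that the decay of a null control at the final time is inherited by its state. Convexity in time of the logarithm of the weight ensures this, and the spatial profile of the Carleman weights prevents it. After reversal of time, the bilinear form of the inverse problem in \cite[Section 2.1]{MS2} is $-b$. Our results on $\delta$ therefore apply to that problem as well.

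Several questions remain. Corollary \ref{carl} says that the operator of \eqref{mf} is not an isomorphism; it does not decide whether a multiplier exists for a particular $y_0$. We have not characterized all the space-dependent weights for which $\delta>0$. Finally, Theorem \ref{disc} gives no explicit rate, and does not cover non-uniform meshes or $N\ge2$.

\section{Appendix: proof of Lemma \ref{scalar}}

\subsection{Rescaling}

Put $\tau=s/k$, $n_*=T/k$, $\kappa=K/k$ and $U(\tau)=k\mu-\kappa\tau^{-2}$. The derivative $U'=2\kappa\tau^{-3}$ is positive and decreasing, and $U'(2\tau)=U'(\tau)/8$. In this Appendix, derivatives and norms are taken in the variable $\tau\in(0,n_*)$. The nodes are the integers, and $\lambda_n=\lambda(n)$. Thus $\|\lambda\|^2$ is comparable to $\sum\lambda_n^2$. For $f\in S_t$ and $\lambda\in Y_t$, we set $R=-\lambda'+U\lambda$ and
\begin{align*}
\mathfrak{b}(f,\lambda)&=\int_0^{n_*}\big((\tau^{3/2}f)'+U\tau^{3/2}f\big)\lambda=\int_0^{n_*}\tau^{3/2}fR+n_*^{3/2}f(n_*)\lambda_{n_*},\\
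\tn{f}^2&=\int_0^{n_*}\tau^3f'^2+\sum_{n=1}^{n_*}m_n^2\int_{n-1}^n\tau^3f^2,\qquad m_n=|U(n)|+U'(n)+U'(n)^{1/2}.
\end{align*}
We shall prove that, for $k\le k_0$,
\begin{equation}\label{goal}
\|\lambda\|\le C\cN,\qquad\text{where }\ \cN:=\sup_{f\in S_t}\mathfrak{b}(f,\lambda)/\tn{f}.
\end{equation}
All constants $C$ depend only on $K$ and $T$.

Let us check that \eqref{goal} implies the lemma. In the original variable, the pairing $(B_\mu f,\lambda)$ equals $k^{3/2}\mathfrak{b}(f,\lambda)$, and the norm of $\lambda$ equals $k^{1/2}\|\lambda\|$. It is therefore enough to bound the left-hand side of \eqref{sc} by $Ck\tn{f}$, and then to normalize a maximizer in \eqref{goal}.

First, $\int\tau^3(U^2+U')f^2\le C\tn{f}^2$. On $[n-1,n]$ with $n\ge2$, this follows from $U'\le8U'(n)$. On $[0,1]$, it follows from $|U|\le|U(1)|+U'(1)\tau^{-2}$ and from the inequality $\int_0^1\tau^{-1}f^2\le C\int_0^1\tau^3f^2$ for cubics vanishing at $0$. So the $L^2(0,T)$-norms of $s^{3/2}\partial_sf$, of $s^{3/2}(\mu-Ks^{-2})f$ and of $f$ are at most $Ck\tn{f}$. The same then holds for $B_\mu f$. It holds for $\mu^{3/4}s^{3/2}f$ too, because $(\mu s^2)^{3/4}\le C(1+s^{3/2}|\mu-Ks^{-2}|)$.

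Finally, $k\min(\mu,k\mu^{3/2})\le Cm_n$. Indeed, either $|U(n)|\ge k\mu/2$, or $K/(kn)^2>\mu/2$, and in that case $U'(n)\ge k^2\mu^{3/2}/\sqrt{2K}$.

\subsection{Local estimates}

For $|\tau|\le1$, let $H(\tau)=(1-|\tau|)^2(1+2|\tau|)$ and $D(\tau)=\tau(1-|\tau|)^2$, both extended by zero. Their translates $H_n$, $D_n$ centred at $n$ belong to $S_t$ for $1\le n\le n_*$. Put $w_n=1+|U(n)|+U'(n)$ and
\[
r_n=\frac1{n^{3/2}w_n}\Big(\Big|\int\tau^{3/2}H_nR\Big|+\Big|\int\tau^{3/2}D_nR\Big|\Big),
\]
where the term in $H_n$ is omitted for $n=n_*$. Consecutive $w_n$ are comparable and $m_n\le2w_n$, so $\tn{H_n}+\tn{D_n}\le Cn^{3/2}w_n$. Testing with $\sum r_nn^{-3/2}w_n^{-1}(\pm H_n\pm D_n)$, with suitable signs and without $H_{n_*}$, gives
\begin{equation}\label{res}
\sum r_n^2\le C\cN^2 .
\end{equation}

\emph{Step 1: propagation to the left.} We claim that
\begin{equation}\label{march}
|\lambda_{n-1}|\le C\big(|\lambda_n|+|\lambda_{n+1}|+r_n\big),\qquad1\le n<n_* .
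\end{equation}
Write $\tau=n-1+\sigma$ on $[n-1,n]$. There, $|U-U(n)|\le8U'(n)\sigma^{-2}$, and the combinations $f$ of $H_n$ and $D_n$ are the functions $\sigma^2\ell(\sigma)$ with $\ell$ affine. Suppose $|\ell|\le1$. The contribution of $\lambda_n$ and $\lambda_{n+1}$ to $n^{-3/2}\int\tau^{3/2}fR$ is at most $Cw_n(|\lambda_n|+|\lambda_{n+1}|)$. The contribution of $\lambda_{n-1}$ is
\[
\lambda_{n-1}\int_0^1F\ell\,d\pi,\qquad F=U+\frac1{1-\sigma},\qquad d\pi=(\tau/n)^{3/2}\sigma^2(1-\sigma)\,d\sigma .
\]
The density of $\pi$ lies between $\sigma^{7/2}(1-\sigma)$ and $\sigma^2(1-\sigma)$. Let $\bar\sigma$ be the barycentre of $\pi$. Since $F'\ge1+U'(n)$, we obtain
\[
\int F\,(\sigma-\bar\sigma)\,d\pi\ge C^{-1}(1+U'(n)).
\]
The bound on $U-U(n)$ gives $|\int F\,d\pi|\ge C^{-1}|U(n)|-C(1+U'(n))$. One of these two integrals is thus at least $C^{-1}w_n$ in modulus, which proves \eqref{march}.

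\emph{Step 2: nodes where $U$ dominates.} Call a node $n$ \emph{elliptic} if
\[ \nu\le n\le n_*-2\qquad\text{and}\qquad|U(n)|\ge\nu\,(1+U'(n)), \]
where $\nu\ge2$ is an absolute constant fixed below. On $[n-1,n+2]$ we then have
\[ (\tau/n)^{3/2}R/U(n)=\lambda+O(\nu^{-1})\max_{[n-1,n+2]}|\lambda| . \]
Moreover,
\[
20\int H_j\lambda=3\lambda_{j-1}+14\lambda_j+3\lambda_{j+1},\qquad30\int D_j\lambda=\lambda_{j+1}-\lambda_{j-1}.
\]
For $j=n,n+1$, these are four independent linear forms in $\lambda_{n-1},\dots,\lambda_{n+2}$. As $w_n\le2|U(n)|$, we can fix $\nu$ so large that
\begin{equation}\label{ell}
|\lambda_{n-1}|+\dots+|\lambda_{n+2}|\le C(r_n+r_{n+1})\qquad\text{at every elliptic node }n .
\end{equation}

\emph{Step 3: the unresolved region.} Let $\gamma\in(0,1]$, to be fixed at the end. Constants $C_\gamma$ may depend on $\gamma$, while constants $C$ do not. Let $n_\gamma$ be the first positive integer with $U'(n_\gamma)\le\gamma$, and let $J=\lceil16\nu(1+8/\gamma)\rceil$. Since $n_\gamma\sim(2K/(\gamma k))^{1/3}$, for $k\le k_0(\gamma)$ we have $J+3\le n_\gamma\le n_*-2J-3$. In particular, $n_\gamma\ge\max(\nu,1/\gamma)$.

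Let $0\le n\le n_\gamma+1$, and put $n_1=n+J$, $n_2=n+2J$. Then $n_1\le2(n_\gamma-1)$, so $U'(n_1)\ge\gamma/8$. As $n_2\le2n_1$,
\[ U(n_2)-U(n_1)\ge JU'(n_1)/8\ge2\nu\,(1+U'(n_1)). \]
Hence $n_1$ or $n_2$ is elliptic. We apply \eqref{ell} there, and then \eqref{march} at most $2J$ times. This gives $|\lambda_n|\le C_\gamma(r_{n+1}+\dots+r_{n+2J+1})$. By \eqref{res},
\begin{equation}\label{left}
\sum_{n\le n_\gamma+1}\lambda_n^2\le C_\gamma\cN^2 .
\end{equation}

\emph{Step 4: reduction to one interval.} On $[n_\gamma,n_*]$ we have $0<U'\le\gamma\le1$. If $n\ge n_\gamma$ and $|U(n)|\ge2\nu+2$, the node $\min(n,n_*-2)$ is elliptic. Then \eqref{ell} bounds $\lambda$ at $n$ and at its neighbours.

The nodes $n\ge n_\gamma$ with $|U(n)|\le2\nu+3$ are consecutive, say $p,\dots,q$. If there are none, \eqref{goal} follows from what precedes. Otherwise, $|U(p)|\ge2\nu+2$ unless $p=n_\gamma$, and $|U(q)|\ge2\nu+2$ unless $q=n_*$. With \eqref{res} and \eqref{left}, this gives
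\begin{equation}\label{out}
\sum_{n\le p+1}\lambda_n^2\le C_\gamma\cN^2,\qquad\text{and}\qquad\sum_{n\ge q-1}\lambda_n^2\le C_\gamma\cN^2\ \text{ if }q<n_* .
\end{equation}
We may thus assume $q\ge p+2$. It remains to bound the norm $\|\lambda\|_I$ of $\lambda$ in $L^2(I)$, where $I=[p,q]$. On $I$, the quantities $|U|$, $w_n$ and $m_n$ are at most $C$.

\subsection{The resolved interval}

We follow the pattern of Verf\"urth's argument for the Stokes problem \cite{Ve}. We first bound the residual $R$, and then interpolate an exact test function.

\emph{Step 5: the residual.} We claim that
\begin{equation}\label{R}
\|R\|_I^2\le C\gamma\|\lambda\|_I^2+C_\gamma\cN\|\lambda\|_I .
\end{equation}
On a cell $[n,n+1]\subset I$, write
\[ \overline R:=-\lambda'+U(n)\lambda=\alpha_n+\beta_n\big(2(\tau-n)-1\big), \]
so that $|R-\overline R|\le\gamma|\lambda|$. Put $\xi_n^\pm=5\alpha_n\pm2\beta_n$ and $\zeta_n^\pm=5\alpha_n\pm\beta_n$. Let $\lambda_n^\sharp$ be the maximum of $|\lambda|$ on $[n-1,n+1]\cap I$. For $p<n<q$, direct integration gives
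\[
10\int H_n\overline R=\xi_n^-+\xi_{n-1}^+,\qquad60\int D_n\overline R=\zeta_n^--\zeta_{n-1}^+ .
\]
On $[n-1,n+1]$ we have $(\tau/n)^{3/2}=1+O(\gamma)$ and $|R|+|\overline R|\le C\lambda_n^\sharp$. So both integrals are $O(r_n+\gamma\lambda_n^\sharp)$, and
\[
\xi_n^-\zeta_n^-+\xi_{n-1}^+\zeta_{n-1}^+=(\xi_n^-+\xi_{n-1}^+)\zeta_n^--\xi_{n-1}^+(\zeta_n^--\zeta_{n-1}^+)\le C(r_n+\gamma\lambda_n^\sharp)\lambda_n^\sharp .
\]
On the other hand, $\xi_n^-\zeta_n^-+\xi_n^+\zeta_n^+=50\alpha_n^2+4\beta_n^2$. Summing over $n$ and using \eqref{res}, we find
\[
\|\overline R\|_I^2\le\xi_p^-\zeta_p^-+\xi_{q-1}^+\zeta_{q-1}^++C\gamma\|\lambda\|_I^2+C\cN\|\lambda\|_I .
\]
By \eqref{out}, the first term on the right is at most $C_\gamma\cN\|\lambda\|_I$. So is the second if $q<n_*$. If $q=n_*$, we use instead $\zeta_{q-1}^+=-60\int D_q\overline R=O(r_q+\gamma\lambda_q^\sharp)$. This proves \eqref{R}.

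\emph{Step 6: an exact test function.} Let $\tau_0$ minimize $|U|$ on $I$, so that $(\tau-\tau_0)U(\tau_0)\ge0$ on $I$. Let $g$ solve $g'+Ug=\lambda$ on $I$ with $g(\tau_0)=0$. We claim that
\begin{equation}\label{g}
\|g'\|_I+\|Ug\|_I+\|\sqrt{U'}g\|_I+\|g/\tau\|_I\le C\|\lambda\|_I .
\end{equation}
Put $\eps=\min(1/2,K/(8T))$ and $\theta=2/\eps^2$. For $\tau\in I\setminus\{\tau_0\}$,
\[
\frac{U(\tau)}{\tau-\tau_0}\ge\frac{U(\tau)-U(\tau_0)}{\tau-\tau_0}=\frac{\kappa(\tau+\tau_0)}{\tau^2\tau_0^2}>0 .
\]
If $\tau\ge\eps\tau_0$, the right-hand side is at least $U'/\theta$. If $\tau<\eps\tau_0$, then $|U|\ge\frac34\kappa\tau^{-2}$ and $\kappa/\tau\ge K/(\eps T)\ge8$, so that $U^2/2\ge U'$. In both cases, $U'\le U^2/2+\theta U/(\tau-\tau_0)$. The multiplier $\chi=U+\theta/(\tau-\tau_0)$ therefore satisfies
\[
\chi U-\tfrac12\chi'\ge\tfrac12E,\qquad\chi^2\le2\theta E,\qquad\text{where }E:=U^2+U'+\theta(\tau-\tau_0)^{-2}.
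\]
Multiply the equation by $\chi g$ and integrate on each side of $\tau_0$. The boundary terms are nonnegative, because $\chi$ has the sign of $\tau-\tau_0$ and $\chi g^2\to0$ at $\tau_0$. The Cauchy--Schwarz inequality gives $\int_IEg^2\le8\theta\|\lambda\|_I^2$. Since $g'=\lambda-Ug$ and $\tau^2U'\ge2K/T$, \eqref{g} follows.

On $[p,p+1]$ we have $U'\ge\gamma/8$ if $p=n_\gamma$, and $|U|\ge1$ otherwise. If $q<n_*$, then $|U|\ge1$ on $[q-1,q]$. So \eqref{g} also gives
\begin{equation}\label{ends}
|g(p)|\le C_\gamma\|\lambda\|_I,\qquad\text{and}\qquad|g(q)|\le C_\gamma\|\lambda\|_I\ \text{ if }q<n_* .
\end{equation}

\emph{Step 7: conclusion.} Take $f=\sum_{n=p}^qn^{-3/2}g(n)H_n\in S_t$. On each cell of $I$, $f$ is a convex combination of the two nodal values of $\tau^{-3/2}g$, and $|f'|$ is at most $3/2$ times their difference. By \eqref{g},
\begin{equation}\label{interp}
\|\tau^{3/2}f-g\|_I+\|\tau^{3/2}f'\|_I\le C\big(\|g'\|_I+\|g/\tau\|_I\big)\le C\|\lambda\|_I .
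\end{equation}
On $[n-1,n]\subset I$ we have $m_n\le\min(C,\,|U|+3\sqrt{U'})$. Outside $I$, $f$ is supported in at most two adjacent cells, on which $|U|$ and $m_n$ are bounded by $C$. Hence \eqref{g}, \eqref{ends} and \eqref{interp} give $\tn{f}\le C_\gamma\|\lambda\|_I$.

We now compare $\mathfrak{b}(f,\lambda)$ with
\[ \|\lambda\|_I^2=\int_I(g'+Ug)\lambda=\int_IgR+g(q)\lambda_q-g(p)\lambda_p . \]
If $q=n_*$, the term $g(q)\lambda_q$ occurs in both expressions. By \eqref{out} and \eqref{ends}, the other end terms and the integrals of $\tau^{3/2}fR$ outside $I$ are bounded by $C_\gamma\cN\|\lambda\|_I$. Therefore
\[
\|\lambda\|_I^2\le\mathfrak{b}(f,\lambda)+\|g-\tau^{3/2}f\|_I\|R\|_I+C_\gamma\cN\|\lambda\|_I\le\big(C\|R\|_I+C_\gamma\cN\big)\|\lambda\|_I .
\]
By \eqref{R} and Young's inequality, $\|\lambda\|_I\le C\sqrt\gamma\,\|\lambda\|_I+C_\gamma\cN$. We fix $\gamma$ so that $C\sqrt\gamma\le1/2$. Together with \eqref{out}, this proves \eqref{goal} and Lemma \ref{scalar}. \qed

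\begin{thebibliography}{99}
\bibitem{AN} S. Agmon, L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, \emph{Comm. Pure Appl. Math.} 20 (1967), 207--229.
\bibitem{Bo} F. Boyer, On the penalised HUM approach and its applications to the numerical approximation of null-controls for parabolic problems, \emph{ESAIM Proc.} 41 (2013), 15--58.
\bibitem{BF} F. Brezzi, M. Fortin, \emph{Mixed and Hybrid Finite Element Methods}, Springer, 1991.
\bibitem{CGL} C. Carthel, R. Glowinski, J.-L. Lions, On exact and approximate boundary controllabilities for the heat equation: a numerical approach, \emph{J. Optim. Theory Appl.} 82 (1994), 429--484.
\bibitem{FMS} E. Fern\'andez-Cara, R. Morales, D. A. Souza, Numerical null controllability of parabolic PDEs using Lagrangian methods, arXiv:2411.14031.
\bibitem{FM} E. Fern\'andez-Cara, A. M\"unch, Strong convergent approximations of null controls for the 1D heat equation, \emph{SeMA J.} 61 (2013), 49--78.
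\bibitem{FZ} E. Fern\'andez-Cara, E. Zuazua, The cost of approximate controllability for heat equations: the linear case, \emph{Adv. Differential Equations} 5 (2000), 465--514.
\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{GT} M. Gonz\'alez-Burgos, L. de Teresa, Controllability results for cascade systems of $m$ coupled parabolic PDEs by one control force, \emph{Port. Math.} 67 (2010), 91--113.
\bibitem{Ho} L. H\"ormander, \emph{Linear Partial Differential Operators}, Springer, 1963.
\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.
\bibitem{LM} J.-L. Lions, B. Malgrange, Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques, \emph{Math. Scand.} 8 (1960), 277--286.
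\bibitem{LW} Q. L\"u, Y. Wang, From continuous to fully discrete Carleman estimates: a transfer principle for parabolic schemes, arXiv:2610.02983.
\bibitem{MS} A. M\"unch, D. A. Souza, A mixed formulation for the direct approximation of $L^2$-weighted controls for the linear heat equation, \emph{Adv. Comput. Math.} 42 (2016), 85--125; arXiv:2402.06713 (whose numbering is used here).
\bibitem{MS2} A. M\"unch, D. A. Souza, Inverse problems for linear parabolic equations using mixed formulations -- Part 1: Theoretical analysis, arXiv:1508.07854.
\bibitem{Sc} A. H. Schatz, An observation concerning Ritz--Galerkin methods with indefinite bilinear forms, \emph{Math. Comp.} 28 (1974), 959--962.
\bibitem{Ve} R. Verf\"urth, Error estimates for a mixed finite element approximation of the Stokes equations, \emph{RAIRO Anal. Num\'er.} 18 (1984), 175--182.
\end{thebibliography}

\end{document}
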